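# A group lasso instance on which the ADMM for zero-variance discriminant analysis fails for every large penalty parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Ames and Hong proposed an alternating direction method of multipliers (ADMM) for penalized eigenproblems with a null space constraint, and analyzed it under a condition on the multipliers. We show that, for the group lasso, this condition cannot be replaced by a lower bound on the penalty parameter $\beta$, even one that depends on the instance. Our instance has three disjoint groups of two features, one unpenalized feature, and one linear constraint. It has a strict local minimizer, which is global if a parameter of the construction is large. For every $\beta$ in the range of Ames and Hong, the initial points from which the method converges to this minimizer form a null set. For every sufficiently large $\beta$, and almost every initial point in an open set independent of $\beta$, the iterates are bounded but the primal residual does not tend to zero. The cause is a hysteresis cycle in which two groups are selected in turn.

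## 1 Introduction

Linear discriminant analysis classifies data after projecting it onto directions that separate the classes. Let $B$ and $W$ be the between-class and within-class covariance matrices. When $W$ is singular, *zero-variance discriminant analysis* [8] maximizes $w^TBw$ over unit vectors in its null space. Ames and Hong [1] added a sparsity inducing penalty $\rho$ and wrote the resulting problem as
$$
\min_{x\in\mathbf R^d,\;y\in\mathbf R^p}\left\{-\tfrac12x^TAx+\rho(y):\ \|y\|\le1,\ Mx=y\right\}.\tag{1.1}
$$
Here $A$ is the compression of $B$ to the null space, and $M^TM=I$. Their main example of $\rho$ is a weighted $\ell_1$-norm. In [1, Section 4] they extend their method to other convex penalties, and specifically to the *group lasso* [16],
$$
\rho(y)=\sum_i\sigma_i\|y_{(i)}\|,
$$
where the $y_{(i)}$ are disjoint blocks of coordinates.

Their convergence theorem [1, Theorem 3.1] has two hypotheses. The first reduces to $\beta>3\|A\|$, because $MM^T$ is a projection. The second requires all multiplier increments to lie in the range of $M$. The descent argument then shows that the primal residual $Mx^k-y^k$ tends to zero, and it applies unchanged to the group lasso. Ames and Hong observed convergence in all of their $\ell_1$ experiments, and asked whether the second hypothesis can be removed.

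The weakest natural strengthening of their theorem would allow the lower bound on $\beta$ to depend on the instance. It would also ask for convergence only from almost every initial point near a minimizer. We show that even this is false for the group lasso. On our instance, a large $\beta$ brings the iterates close to the minimizer, but almost no run converges to it. The construction uses the curvature of the group norms, and we make no claim about the $\ell_1$-norm.

Section 2 recalls the algorithm and earlier work. Section 3 gives the instance and the main theorem, and Section 4 contains the nonconvergence analysis.

## 2 The ADMM without a Range Condition

### 2.1 The Algorithm

Put $\tau=1/\beta$, and let $\delta$ be the indicator function of the unit ball. From an initial point $(x^0,z^0)$, the method of [1] computes
$$
\begin{aligned}
y^{k+1}&=Y(Mx^k+\tau z^k),\\
(I-\tau A)x^{k+1}&=M^T(y^{k+1}-\tau z^k),\\
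z^{k+1}&=z^k+\beta(Mx^{k+1}-y^{k+1}),
\end{aligned}\tag{2.1}
$$
where $Y$ is the proximal map of $\tau(\rho+\delta)$. For the group lasso,
$$
Y(s)=\frac{S(s)}{\max\{1,\|S(s)\|\}},\qquad S(s)_{(i)}=\Big(1-\frac{\tau\sigma_i}{\|s_{(i)}\|}\Big)_+s_{(i)},\tag{2.2}
$$
and $S$ leaves unpenalized coordinates unchanged. Note that $S(s)=s-\tau\zeta$ for some $\zeta\in\partial\rho(Y(s))$. Both subproblems are strongly convex when $\beta>\|A\|$.

### 2.2 Convergence Theorems and Counterexamples

The standard analyses of nonconvex ADMM control the multiplier through a smooth block and a range condition; see [7, 10, 13, 14]. In (1.1) this requires $M$ to be surjective, so that there is no null space constraint.

Other analyses impose regularity on the problem instead. Barber and Sidky [3] assume restricted strong convexity. Xie, Yang and Li [15] prove a local result for polyhedral penalties under a second-order condition. Lin, Yang, Chen and Ma [11] prove that the residuals vanish for large fixed $\beta$ under an error bound called graph subtransversality.

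On the negative side, Li and Pong [10] give a nonconvergent run for a problem with a nonconvex constraint set. Wang, Yin and Zeng [14] give examples showing that most of their assumptions are needed. The closest results are those of [11]. There, Hölder versions of subtransversality are shown not to guarantee asymptotic feasibility from a fixed feasible start. That paper also gives a problem on the circle with a two-cycle for every large $\beta$, from an initial point depending on $\beta$.

These statements concern particular initial points. Ours holds almost everywhere in a fixed open set, for a quadratic objective, a standard convex penalty and convex constraints. We know of no earlier fixed instance with these properties.

Our proof borrows several ideas:

- Anitescu [2] showed that an isolated minimizer need not admit a locally convex augmented Lagrangian. This suggested looking at degenerate minimizers.
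- The cycle we construct is a relaxation oscillation [12], which we study through limit sets in the manner of [4].
- We pull back local null sets as in [9].
- The energy in Section 4.2 is a Douglas–Rachford envelope [13].
- Section 4.5 adapts the Moreau envelope estimate of Davis and Drusvyatskiy [6].

## 3 A Group Lasso Instance

### 3.1 Construction and Main Result

Write $w=(r,\xi,\eta,a_1,b_1,a_2,b_2)\in\mathbf R^7$, and put $j=\eta-\xi$, $a=(a_1,a_2)$ and $b=(b_1,b_2)$. Let
$$
\rho_0(w)=\sqrt{(r+\xi)^2+2\eta^2},\qquad \rho(w)=\rho_0(w)+3\|(a_1,b_1)\|+3\|(a_2,b_2)\|.
$$
After a rotation of $(r,\xi)$ by $45^\circ$, this is a group lasso with three disjoint groups, weights $\sqrt2,3,3$, and one unpenalized coordinate. The iteration commutes with rotations, so we keep the coordinates $w$. We call $(a_i,b_i)$ group $i$.

Fix $K\ge10$, put $\lambda=2K+14$, and define
$$
H(w)=Kj^2+4a_1^2+12a_1a_2+4a_2^2,
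$$
$$
w^TBw=\lambda\|w\|^2+\rho_0^2-\xi^2-H(w)-K\|b\|^2+6\sum_{i=1}^2(ra_i+2\xi b_i).\tag{3.1}
$$
Let $u=e_{b_1}-e_{b_2}$ and $W=uu^T$. The null space of $W$ is $V=\{b_1=b_2\}$. Let the columns of $M$ be an orthonormal basis of $V$, and put $A=M^TBM$. Then (1.1) is the minimization of
$$
F(w)=-\tfrac12w^TBw+\rho(w)
$$
over the unit ball of $V$. Let $w^*=e_r$ and $F^*=F(w^*)=(1-\lambda)/2$.

Bounding the cross terms in (3.1) by squares gives $B\succeq(\lambda-2K-13)I=I$. Also $Bu=(\lambda-K)u$ and $e_r^TBe_r=\lambda+1$. Hence $B$ preserves $V$, and $\|A\|=\|B\|\ge35$.

**Theorem 3.1.** *For every $K\ge10$, the following statements hold for this instance.*

1. *The points $\pm w^*$ are strict local minimizers and isolated stationary points. If $K$ is sufficiently large, they are the only global minimizers.*
2. *For every $\beta>3\|A\|$, the set of initial points $(x^0,z^0)$ for which $y^k$ converges to $w^*$ or $-w^*$ has Lebesgue measure zero.*
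3. *There is a neighborhood $U$ of $w^*$ in $V$ with the following property. For every $Z>0$ there is $\beta_0>3\|A\|$ such that, for every $\beta\ge\beta_0$ and almost every initial point with $Mx^0\in U$ and $\|z^0\|<Z$, the iterates are bounded and*
$$
\limsup_{k\to\infty}\|Mx^k-y^k\|>0.
$$
*On the other hand, $\limsup_k\|Mx^k-w^*\|$ tends to zero as $\beta\to\infty$, uniformly over $Mx^0\in U$ and $\|z^0\|<Z$.*

One more feature gives failure throughout the range of $\beta$ considered in [1].

**Corollary 3.1.** *There is a group lasso instance of (1.1) with $p=8$ such that, for every $\beta>3\|A\|$, the primal residual fails to tend to zero on a set of initial points of positive measure.*

*Proof.* Take $\beta_0$ from Theorem 3.1 with $Z=1$. Append an unconstrained coordinate with diagonal entry $\beta_0$ in $A$, forming a group of weight $2$. Every $\beta$ in the stated range then exceeds $3\beta_0$.

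Start this coordinate with $|x_8^0|<\tau$ and $|z_8^0|<1$. If $y_8^{k+1}=0$, then $|x_8^{k+1}|\le\frac32\tau|z_8^k|$ and $|z_8^{k+1}|\le\frac12|z_8^k|$. By induction, $|x_8^k+\tau z_8^k|\le2\tau$ and $y_8^{k+1}=0$ for all $k$. The other seven coordinates therefore evolve as in Theorem 3.1. ∎

The mechanism is as follows. The objective is flat to fourth order along a curve through $w^*$. The constraint $b_1=b_2$ couples groups 1 and 2, while the term $12a_1a_2$ makes them compete. The method keeps one group until the drifting multiplier forces a switch to the other. During this slightly infeasible cycle, the net force along the flat curve points away from $w^*$.

### 3.2 The Minimizer

On the unit sphere of $\mathbf R^7$, (3.1) gives
$$
F-F^*=\tfrac12\big[\xi^2-(\rho_0-1)^2+H+K\|b\|^2\big]+3\sum_i\big(\|(a_i,b_i)\|-ra_i-2\xi b_i\big).\tag{3.2}
$$
Near $w^*$, use $(\xi,j,a,b)$ as coordinates on the sphere. Give $\xi$ weight one and the other coordinates weight two. Write $O_n$ for a convergent power series whose monomials have weight at least $n$. Then $r=1-\xi^2+O_3$, and
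$$
\rho_0^2=1+2r\xi+\eta^2-\|a\|^2-\|b\|^2=(1+\xi)^2+2(\xi j-\xi^3)+O_4.
$$
Thus $\rho_0=1+\xi+\xi j-\xi^3+O_4$, and
$$
\begin{aligned}
F-F^*={}&\xi^4-\xi^2j+\tfrac12H+\tfrac K2\|b\|^2+3\xi^2(a_1+a_2)-6\xi(b_1+b_2)+O_5\\
&+3\sum_i\big(\|(a_i,b_i)\|-a_i\big).
\end{aligned}\tag{3.3}
$$
Put $\kappa=1-1/(2K)$, so that $0.95\le\kappa<1$.

*Proof of Theorem 3.1, part 1.* The function $F$ is even, $F^*<0$, and $F(cw)\ge cF(w)$ for $0\le c\le1$. It therefore suffices to prove minimality on the unit sphere of $V$.

Near $w^*$, replacing each $a_i$ by $|a_i|$ does not increase (3.2), so assume $a_i\ge0$. Let $\bar a=a_1+a_2$ and $\varsigma=(a_1-a_2)/\bar a$, with $\varsigma=0$ if $\bar a=0$. In (3.3), apply
$$
\|(a_i,b_i)\|\ge a_i\sqrt{1-p_i^2}+b_ip_i,\qquad p_1=2\xi(1-\varsigma),\quad p_2=2\xi(1+\varsigma).
$$
The terms linear in $b$ cancel. Up to an error $o(\xi^4+j^2+\bar a^2+b_1^2)$, we obtain
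$$
F-F^*\ge\tfrac K2\big(j-\xi^2/K\big)^2+Kb_1^2+\kappa\xi^4-3(1-2\varsigma^2)\xi^2\bar a+\tfrac12(5-\varsigma^2)\bar a^2.
$$
With $\tilde a=\bar a\sqrt{1-\varsigma^2/5}$, the last three terms are at least $\kappa\xi^4-3\xi^2\tilde a+\frac52\tilde a^2$. This form is positive definite in $(\xi^2,\tilde a)$ because $\kappa>0.9$. Hence $w^*$ is a strict local minimizer.

By convexity of $\rho$, any two stationary points satisfy $|F(w)-F(w')|\le\frac12\|B\|\|w-w'\|^2$. Thus $F$ is constant along smooth arcs of stationary points. The stationary set is semialgebraic. By the curve selection lemma [5], a nonisolated point of such a set is the endpoint of a nonconstant analytic arc in the set. Strict minimality therefore makes $w^*$ isolated.

For the global statement, first suppose $j=0$ and $b=0$. Put $c=\sqrt{r^2+2\xi^2}=\sqrt{1-\|a\|^2}$. The triangle inequality gives $|\rho_0-c|\le|\xi|$, strictly if $\xi\ne0$. Since $|\xi|\le c$,
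$$
(\rho_0-1)^2\le(|\xi|+1-c)^2\le\xi^2+\|a\|^2.
$$
Also $3(|a_1|+|a_2|-|a_1+a_2|)+6a_1a_2\ge0$. Hence (3.2) is at least $\frac32\|a\|^2$, strictly if $\xi\ne0$. It is therefore positive on this set, except at $\pm w^*$.

The expression (3.2) depends on $K$ only through $\frac K2(j^2+\|b\|^2)$. So it is positive on fixed punctured neighborhoods of $\pm w^*$ for all $K\ge10$. By compactness, it is positive on the rest of the sphere when $K$ is large. ∎

## 4 Nonconvergence Analysis

We first reduce part 2 to a local statement about one map. We then separate its fast and slow variables, classify the orbits that converge, and show that each class is exceptional. Part 3 follows once the iterates are confined near $w^*$.

In Sections 4.1–4.4, $\beta>3\|A\|$ is fixed and constants may depend on it. Thus $\tau\|B\|<1/3$ and $\tau<1/100$. We identify $x$ with $Mx\in V$ and write $P=MM^T$.

### 4.1 Reduction to a Local Statement

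For $k\ge1$, (2.1) gives $Pz^k=Bx^k$. Hence $z^k=Bx^k+6v^ku$ for a scalar $v^k$. The iteration becomes the map $T(x,v)=(x^+,v^+)$ given by
$$
\begin{gathered}
s=(I+\tau B)x+6\tau vu,\qquad y=Y(s),\\
x^+=x+(I-\tau B)^{-1}(Py-x),\qquad v^+=v-\tfrac{\beta}{12}u^Ty.
\end{gathered}\tag{4.1}
$$
Equivalently, $y$ minimizes
$$
F(y)-6v\,u^Ty+\tfrac12(y-x)^T(\beta I+B)(y-x)\tag{4.2}
$$
over the unit ball of $\mathbf R^7$. With $t=e_\xi+e_\eta$, we record that
$$
Bw^*=\lambda w^*+(1,1,0,3,0,3,0),\qquad Bt=\lambda t+(1,0,2,0,6,0,6).\tag{4.3}
$$

**Lemma 4.1.** *If $y^k\to w^*$, then $(x^k,v^k)\to(w^*,0)$. Moreover, preimages of null sets are null, both under $T$ and under the first step $(x^0,z^0)\mapsto(x^1,v^1)$.*

*Proof.* Suppose $y^k\to w^*$. Since $\|\tau B(I-\tau B)^{-1}\|\le1/2$, (4.1) gives $x^k\to w^*$. Write
$$
z^k+\beta(x^k-y^{k+1})=\zeta^k+\nu_ky^{k+1},\qquad \zeta^k\in\partial\rho(y^{k+1}).
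$$
The $r$-coordinate shows that $\nu_k$ is bounded. By (4.3), group 1 of $\zeta^k$ is then $(3,6v^k)+o(1)$. Its norm is at most $3$, so $v^k\to0$.

For the second claim, let $J$ equal $\tau B(I+\tau B)^{-1}$ on $V$ and the identity on $V^\perp$. Then
$$
(I-\tau B)x^+-6\tau v^+u=Y(s)-Js.
$$
In the first step, the right side is instead $Y(s^0)-s^0+x^0$, where $s^0=x^0+\tau z^0$. Submersions pull null sets back to null sets. It therefore suffices to show that $DY-J$ is invertible and $u^T(DY-I)\ne0$ almost everywhere.

Off a closed null set, $Y$ agrees locally with one of finitely many maps $\tilde S$ or $\tilde S/\|\tilde S\|$. Here $\tilde S$ is obtained from (2.2) by replacing each positive part by its argument or by zero. These maps are analytic on the two connected sets where all three groups are nonzero and the unpenalized coordinate has a fixed sign. Thus one suitable point in each set is enough.

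For $\tilde S/\|\tilde S\|$, let the unpenalized coordinate tend to $\pm\infty$. The derivative tends to zero, and $J$ is invertible.

For $\tilde S$, take $\|s_{(i)}\|=\tau\sigma_i$ in every group, with both $b$-coordinates zero. The derivative is an orthogonal projection $\Pi$ with $\Pi u=0$. Suppose $(\Pi-J)w=0$, and put $w'=\Pi w$ and $w''=w-w'$. Then
$$
0=(w'-w'')^T(\Pi-J)w=w'^T(I-J)w'+w''^TJw''.
$$
Hence $w''=0$ and $w'\in\mathbf Ru$, which forces $w=0$. ∎

It now suffices to find a null set that is entered by every orbit of $T$ converging to $(w^*,0)$.

### 4.2 The Scaling Limit

Let $Q=I-\tau^2B^2$, so that $\frac89I\preceq Q\preceq I$. Give $\mathcal H=\{\phi\in V:t^TQ\phi=0\}$ the norm $|\phi|=(\phi^TQ\phi)^{1/2}$. Write
$$
x=w^*+\theta t+\phi,\qquad \omega=(\theta,v),\qquad \chi=(\omega,\phi)\in\mathbf R^2\times\mathcal H.
$$
We use the Euclidean norm for $\omega$, put $|\chi|^2=|\omega|^2+|\phi|^2$, and regard $T$ as a map of $\chi$.

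At $\chi=0$, we have $S(s)=(1+\tau\lambda)w^*$. Nearby, therefore, $\|y\|=1$, and $T$ is an analytic function of $\chi$ and the positive parts of
$$
\pi_i=\|(s_{a_i},s_{b_i})\|-3\tau,\qquad i=1,2.
$$
So $T$ is a continuous selection of four analytic maps $T_{\mathcal I}$, where $\mathcal I\subseteq\{1,2\}$ lists which of groups 1 and 2 are nonzero in $y$.

To describe the limit, put $v_1=v$, $v_2=-v$ and $d_i=\theta^2+4\theta v_i+2v^2$. For a vector $\psi$ with coordinates $r,j,a,b$ as above, let
$$
\Lambda(\omega,\psi)=\theta^4-\theta^2j+\tfrac12H(\psi)-3(d_1a_1+d_2a_2),
$$
$$
C_\theta=\{\psi:\ r=-\theta^2,\ b=0,\ a\ge0\}.
$$
Let $\psi=\psi(\omega,\phi)$ solve the strongly convex problem
$$
E_\omega(\phi)=\min_{\psi\in C_\theta}\Big\{\Lambda(\omega,\psi)+\tfrac12(\psi-\phi)^T(\beta I+B)(\psi-\phi)\Big\}.
$$
With $g=(\beta I+B)(\phi-\psi)$, its optimality conditions are
$$
t^Tg=0,\qquad g_\eta=Kj-\theta^2,\qquad g_{a_i}\le\partial_{a_i}\Lambda,\ \text{with equality if }a_i>0.\tag{4.4}
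$$
Define the continuous maps
$$
\Phi_\omega(\phi)=\phi+(I-\tau B)^{-1}(\psi-\phi),\qquad
G(\omega,\phi)=\big(-c_1(\partial_\theta\Lambda+2\theta g_r),\ c_2\,\partial_v\Lambda\big),
$$
where $c_1=\tau/(t^TQt)$ and $c_2=\beta/72$. The condition $t^Tg=0$ shows that $\Phi_\omega$ maps $\mathcal H$ to itself.

**Lemma 4.2.** *Uniformly for bounded $(\omega,\phi)$, as $\varepsilon\downarrow0$,*
$$
T(\varepsilon\omega,\varepsilon^2\phi)=\big(\varepsilon\omega+\varepsilon^3G(\omega,\phi)+o(\varepsilon^3),\ \ \varepsilon^2\Phi_\omega(\phi)+o(\varepsilon^2)\big).
$$
*For small $\varepsilon$, group $i$ of $y$ is nonzero if $a_i(\psi)>0$, and is zero if the corresponding inequality in (4.4) is strict. Both assertions hold locally uniformly.*

*Proof.* Let $\bar y$ be the normalization of $w^*+\varepsilon\theta t$. By (4.3),
$$
z=(\lambda+\varepsilon\theta)\bar y+\big(1,\,1,\,2\varepsilon\theta,\,3,\,6\varepsilon(\theta+v),\,3,\,6\varepsilon(\theta-v)\big)+O(\varepsilon^2).
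$$
This is within $O(\varepsilon^2)$ of $\partial(\rho+\delta)(\bar y)$. Since $Y$ is nonexpansive, $y=w^*+\varepsilon\theta t+\varepsilon^2\psi'$ with $\psi'$ bounded. Denote the coordinates of $\psi'$ by primes, and put $g'=(\beta I+B)(\phi-\psi')$. The identity $\|y\|=1$ gives $r'=-\theta^2+O(\varepsilon)$.

We write the optimality conditions of (4.2) in the chart of (3.3). In this chart,
$$
\partial_\xi y=t-2\varepsilon\theta e_r+O(\varepsilon^2),\qquad \partial_jy=e_\eta+O(\varepsilon),
$$
and the other derivatives are coordinate vectors up to $O(\varepsilon^2)$.

Let $(\zeta_{a_i},\zeta_{b_i})$ be the subgradient of $3\|(a_i,b_i)\|$ that occurs in these conditions. The conditions for $b_i$ and $a_i$ give $\zeta_{b_i}=6\varepsilon(\theta+v_i)+O(\varepsilon^2)$ and $\zeta_{a_i}=3+O(\varepsilon^2)$. Moreover,
$$
\zeta_{a_i}\le\sqrt{9-\zeta_{b_i}^2}=3-6\varepsilon^2(\theta+v_i)^2+O(\varepsilon^3).
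$$
If the group is nonzero, equality holds and the group is a positive multiple of this subgradient. In either case,
$$
a_i'\ge0,\qquad b_i'=2\varepsilon(\theta+v_i)a_i'+O(\varepsilon^2).\tag{4.5}
$$
The conditions for $j$, $a_i$ and $\xi$ now read
$$
\begin{gathered}
g'_\eta=Kj'-\theta^2+O(\varepsilon),\qquad g'_{a_i}\le\partial_{a_i}\Lambda(\omega,\psi')+O(\varepsilon),\\
t^Tg'=\varepsilon\big(\partial_\theta\Lambda(\omega,\psi')+2\theta g_r'\big)+O(\varepsilon^2),
\end{gathered}
$$
with equality for $a_i$ if group $i$ is nonzero. Every limit of $\psi'$ therefore lies in $C_\theta$ and satisfies (4.4). So $\psi'\to\psi$ uniformly, and the assertions about the groups follow.

Finally, (4.1) gives $Q(x^+-x)=-\tau\varepsilon^2Pg'$. The increment of the $\theta$-coordinate is thus $-c_1\varepsilon^2t^Tg'$. The other increments follow from (4.1) and (4.5). ∎

Put $\mu=\sqrt{1-6\tau}$ and $\bar\mu=\sqrt{1+5\tau}$. We will need the fact that $\mu\bar\mu<1$.

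**Lemma 4.3.** *Fix $\omega$, and let $\Delta$ denote differences between the quantities at two values of $\phi$. Then $|\Delta\Phi_\omega|\le\bar\mu|\Delta\phi|$. If the $a$-coordinates of $\Delta\psi$ have nonnegative product, then $|\Delta\Phi_\omega|\le\mu|\Delta\phi|$.*

*Proof.* Put $e=\Delta\phi-\Delta\psi$. Adding the variational inequalities for the two minimizers gives $e^T(I+\tau B)\Delta\psi\ge\tau H(\Delta\psi)$. Expanding the square,
$$
\begin{aligned}
|\Delta\Phi_\omega|^2&=|\Delta\phi|^2-2e^T(I+\tau B)\Delta\psi-e^T(I+\tau B)\big(2I-(I-\tau B)^{-1}\big)e\\
&\le|\Delta\phi|^2-2\tau H(\Delta\psi)-\tfrac12\|e\|^2.
\end{aligned}
$$
Let $\varrho$ be the Euclidean distance from $\Delta\psi$ to $\mathbf Rt$. In the coordinates of $\Delta\psi$, we have $\varrho^2=j^2/2+\|a\|^2$. Since $\Delta\phi$ is $Q$-orthogonal to $t$,
$$
\sqrt{8/9}\,\varrho-\|e\|\le|\Delta\phi|\le\varrho+\|e\|.
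$$
In general $H(\Delta\psi)\ge-2\varrho^2$. Maximizing over $\|e\|$ bounds the squared Lipschitz ratio by $1+4.5\tau/(1-9\tau)\le\bar\mu^2$. Under the sign condition, $H(\Delta\psi)\ge4\varrho^2$, and the bound becomes $1-8\tau/(1+16\tau)\le\mu^2$. ∎

In particular, $|\Phi_0(\phi)|\le\mu|\phi|$, because $\psi(0,0)=0$.

By (4.3), the differentials of $\pi_1$ and $\pi_2$ at zero are linearly independent and depend only on $\phi$. The piecewise linear approximation of $T$ is therefore a linear function of $\omega$ plus a function of $\phi$. Lemma 4.2, applied with $\phi=0$ and with $\omega=0$, identifies the two parts. Each of the four pieces occurs on an open cone, so
$$
T(\chi)=(\omega,\Phi_0(\phi))+O(|\chi|^2),\qquad DT_{\mathcal I}(0)=I\oplus R_{\mathcal I},\quad |R_{\mathcal I}|\le\bar\mu.\tag{4.6}
$$

### 4.3 The Hysteresis Cycle

Fix $\omega\ne0$. The fixed points of $\Phi_\omega$ are the points of $C_\theta\cap\mathcal H$ that satisfy (4.4) with $g=0$. Each has $j=\theta^2/K$ and is determined by $a$. Put
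$$
q_i=\theta^2+20\theta v_i+2v^2.
$$
Since $d_1+d_2>0$, the complete list is as follows.

| Fixed point | Value of $a$ | Exists when |
|---|---|---|
| $\phi_1(\omega)$ | $(\frac34d_1,\,0)$ | $q_1\ge0$ |
| $\phi_2(\omega)$ | $(0,\,\frac34d_2)$ | $q_2\ge0$ |
| $\phi_0(\omega)$ | $\frac3{10}(q_2,\,q_1)$ | $q_1,q_2\ge0$ |

For $i=1,2$, we have $\phi_i=\phi_0$ when $q_i=0$. When $q_i>0$, strict complementarity holds at $\phi_i$. Near that point, Lemma 4.3 gives
$$
\Phi_\omega(\phi)=\phi_i(\omega)+R(\phi-\phi_i(\omega)),\qquad |R|\le\mu,\tag{4.7}
$$
with $R$ independent of $\omega$. We call these fixed points *attracting*.

Using $\psi$ as a competitor in $E_\omega(\Phi_\omega(\phi))$, together with the identity $\psi-\Phi_\omega(\phi)=-\tau B(I-\tau B)^{-1}(\psi-\phi)$, gives
$$
E_\omega(\Phi_\omega(\phi))\le E_\omega(\phi)-\tfrac\beta6|\Phi_\omega(\phi)-\phi|^2.\tag{4.8}
$$
There are finitely many fixed points, so every bounded two-sided orbit converges to a fixed point in each time direction. If the orbit is nonconstant, its backward limit cannot be attracting, and its forward limit has lower energy. Thus *every nonconstant bounded two-sided orbit runs from $\phi_0$ to an attracting fixed point.*

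Let $\Gamma_1$, $\Gamma_2$ and $\Sigma$ be the graphs of $\phi_1$, $\phi_2$ and $\phi_0$ over their domains in the circle $|\omega|=1$. Put $\Gamma=\Gamma_1\cup\Gamma_2$. We use the slopes $m=v/\theta$ and $n=\theta/v$.

The set $\Sigma$ consists of four disjoint closed arcs. They lie over $|m|\le m_0$ and $|m|\ge m_1$, where
$$
m_0=5-7/\sqrt2\approx0.0503,\qquad m_1=5+7/\sqrt2\approx9.95.
$$
Their endpoints form $\Sigma\cap\Gamma$, and we call them *folds*. Below, "$G$ increases $f$" means $\nabla f\cdot G>0$, and similarly for "decreases".

**Lemma 4.4.** *Let $\alpha=c_1/(2c_2)$.*

1. *At each fold, the angular component of $G$ points strictly out of the corresponding arc of $\Sigma$.*
2. *On $\Gamma$, $G$ decreases $|m|$ where $m_0<|m|\le20$.*
3. *On $\Gamma$, $G$ increases $\theta^2+6\alpha v^2$ where $|m|\le1/16$.*
4. *At $\phi_1(\omega)$, for $|n|\le1/20$, we have $\nabla n\cdot G=v^2f_0(n)$. The function $f_0$ has exactly one zero $n^*$, which is interior, and $f_0'(n^*)>0$.*

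*Proof.* Exchanging the groups and reversing $v$ is a symmetry, so consider $\phi_1$. Substitution gives
$$
G=9c_2d_1\big(\alpha h,\ -(\theta+v)\big),\qquad h=\theta+2v-\frac{8\kappa\theta^3}{9d_1}.\tag{4.9}
$$
Here $\alpha\le21\tau^2<1/400$. Since $5d_1=q_1+4(\theta^2+2v^2)$, we have $d_1>0$ and $|h|\le3(|\theta|+|v|)$.

The sign of $\nabla m\cdot G$ is that of $-[\theta(\theta+v)+\alpha vh]$. On $\Gamma_1$, either $m\ge-m_0$ or $m\le-m_1$, so $|\theta+v|\ge0.8(|\theta|+|v|)$. For $|m|\le20$, we also have $|\alpha vh|\le0.15|\theta|(|\theta|+|v|)$. The sign is therefore that of $-(1+m)$. This proves parts 1 and 2.

For part 3, we need $\theta h-6v(\theta+v)>0$. This follows from
$$
(1+4m+2m^2)(1-4m-6m^2)=1-20m^2-32m^3-12m^4\ge\tfrac{233}{256}>\tfrac89\kappa.
$$

For part 4, $f_0$ is a positive multiple of $n(1+n)+\alpha h(n,1)$. This expression has positive derivative on $[-1/20,1/20]$ and opposite signs at the endpoints. ∎

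### 4.4 Convergent Orbits Are Exceptional

Part 3 of Lemma 4.4 indicates that the cycle moves away from the minimizer. The next lemma lists the only ways in which an orbit can avoid it.

**Lemma 4.5.** *Every orbit $\chi^k\to0$ of $T$ has one of the following properties.*

- *(a) $|\omega^k|\le|\phi^k|$ for all large $k$.*
- *(b) $\chi^{k+1}=T_{\{1,2\}}(\chi^k)$ for all large $k$.*
- *(c) Up to the symmetry exchanging the groups, $v^k$ is eventually nonzero and of constant sign, $n^k\to n^*$, and $\phi^k/(v^k)^2\to\phi_1(n^*,1)$.*

*Proof.* By (4.6),
$$
|\omega^{k+1}-\omega^k|\le C|\chi^k|^2,\qquad |\phi^{k+1}|\le\mu|\phi^k|+C|\chi^k|^2.\tag{4.10}
$$
Suppose (a) fails. Then $|\phi^k|<|\omega^k|$ at arbitrarily late times, and by (4.10) this inequality eventually persists. Put $\varepsilon_k=|\omega^k|$. Again by (4.10), $\varepsilon_{k+1}/\varepsilon_k\to1$, and the rescaled states
$$
X^k=(\omega^k/\varepsilon_k,\ \phi^k/\varepsilon_k^2)
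$$
are bounded. With $\Psi(\omega,\phi)=(\omega,\Phi_\omega(\phi))$, Lemma 4.2 gives
$$
X^{k+1}-\Psi(X^k)\to0,\qquad \omega^{k+1}-\omega^k=\varepsilon_k^3\big(G(X^k)+o(1)\big).\tag{4.11}
$$
Since $\log\varepsilon_k\to-\infty$, it follows that $\sum\varepsilon_k^2=\infty$.

The set $\Omega$ of cluster points of $X^k$ is compact, and $\Psi(\Omega)=\Omega$. So each of its points lies on a two-sided $\Psi$-orbit in $\Omega$. By Section 4.3, the forward orbit of every point of $\Omega\setminus\Sigma$ converges to a point of $\Gamma$. We distinguish three cases.

*Case 1: $\Omega$ contains a point $X^\circ\in\Sigma$ that is not a fold.*

Choose an angle $\gamma>0$ such that $X^\circ$ is more than $3\gamma$ from the ends of its arc. By Lemma 4.4, we may also arrange that, on $\Sigma$ within $3\gamma$ of a fold, the angular component of $G$ points strictly toward that fold. Choose a compact neighborhood $\mathcal K$ of $\Gamma$ that meets $\Sigma$ only within angle $\gamma$ of the folds.

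Suppose $X^k\in\mathcal K$ infinitely often. Take $l_i\to\infty$ with $X^{l_i}\to X^\circ$, and let $k_i$ be the last visit to $\mathcal K$ before $l_i$. Then $k_i\to\infty$. We claim that
$$
\max_{k_i\le k\le l_i}\operatorname{dist}(X^k,\Sigma)\to0.
$$
Otherwise, a subsequence of states at times $k_i'\in[k_i,l_i]$ converges to some $X\in\Omega\setminus\Sigma$. Choose $N\ge1$ with $\Psi^N(X)\in\operatorname{int}\mathcal K$. Then $X^{k_i'+N}\in\mathcal K$ for large $i$, which forces $l_i<k_i'+N$. Thus $X^\circ$ is a forward image of $X$. This is impossible, because $X^\circ$ is a fixed point outside $\Gamma$. The claim follows.

The angular steps tend to zero, so each of these orbit segments stays near a single arc of $\Sigma$. It starts within $\gamma+o(1)$ of a fold and ends more than $3\gamma$ away. At some step it must cross the angle $2\gamma$ while moving away from the fold. This contradicts (4.11) and the choice of $\gamma$.

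Hence $\Omega\cap\Gamma=\emptyset$. By invariance, $\Omega$ is a compact subset of $\Sigma$ containing no fold. Both $a$-coordinates are positive there, so Lemma 4.2 gives (b).

*Case 2: Case 1 fails, and $\Omega$ contains a point with $|m|<20$.*

All fixed points in $\Omega$ now lie in $\Gamma$. Let $\mathcal J$ be a compact set of directions. Let $f(\omega)$ be smooth near $\mathcal J$ and positively homogeneous of degree $\deg f$, and suppose $G$ increases $f$ on $\Gamma$ over $\mathcal J$.

By compactness, $\nabla f\cdot G$ has a positive lower bound at those $X\in\Omega$ over $\mathcal J$ where $|\Psi(X)-X|$ is sufficiently small. By (4.8), each orbit in $\Omega$ has a uniformly bounded number of other steps. For some $N$, therefore,
$$
\sum_{i<N}(\nabla f\cdot G)(\Psi^i(X))\ge2
$$
at every $X\in\Omega$ over $\mathcal J$. By (4.11), for all large $k$ with $\omega^k/\varepsilon_k\in\mathcal J$,
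$$
f(\omega^{k+N})\ge f(\omega^k)+\varepsilon_k^{2+\deg f}.\tag{4.12}
$$

Apply this first to $f=-|m|$ on $1/18\le|m|\le20$, starting at a late time with $|m^k|<20$. The sum of $\varepsilon_k^2$ diverges along every arithmetic progression, and $m$ changes by $o(1)$ over $N$ steps. Hence $|m^k|$ falls below $1/18$ and then remains below $1/16$.

Next apply (4.12) to $f=\theta^2+6\alpha v^2$ on $|m|\le1/16$. This positive quantity increases along an arithmetic progression, which contradicts $\omega^k\to0$. So Case 2 does not occur.

*Case 3: Case 1 fails, and $|n|\le1/20$ throughout $\Omega$.*

There are no folds in this region, so $\Omega\cap\Sigma=\emptyset$. Thus $\Omega$ contains no nonconstant two-sided orbit, and $X^{k+1}-X^k\to0$. It follows that $\Omega$ lies in one of the four disjoint arcs of $\Gamma$ over $|n|\le1/20$. By symmetry, take that arc in $\Gamma_1$. Then
$$
n^{k+1}-n^k=(v^k)^2\big(f_0(n^k)+o(1)\big),\qquad \sum_k(v^k)^2=\infty.
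$$
If $|n^k-n^*|$ exceeded a fixed positive number at arbitrarily late times, part 4 of Lemma 4.4 would drive $n^k$ a fixed distance out of $[-1/20,1/20]$. Hence $n^k\to n^*$, which gives (c). ∎

**Lemma 4.6.** *There is a null set entered by every orbit of $T$ that converges to zero.*

*Proof.* We treat the three properties of Lemma 4.5 separately.

*(a)* Choose $\mu'>\mu$ and $\bar\mu'>\bar\mu$ with $\mu'\bar\mu'<1$. Consider the points whose forward orbits satisfy $|\chi^k|\le\varepsilon$ and $|\omega^k|\le|\phi^k|$ for all $k$. For small $\varepsilon$, (4.10) gives $|\chi^k|\le2\varepsilon\mu'^k$.

By (4.6), $T$ is $\bar\mu'$-Lipschitz near zero. Also by (4.6), the Lipschitz constant of $\omega^+-\omega$ on a small ball of radius $\varrho$ about zero is $O(\varrho)$. For two such orbits, $\Delta\omega^k\to0$, and therefore
$$
|\Delta\omega^0|\le C\varepsilon\sum_{k\ge0}(\mu'\bar\mu')^k|\Delta\chi^0|\le\tfrac12|\Delta\chi^0|
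$$
when $\varepsilon$ is small. These points lie in a Lipschitz graph over $\mathcal H$, which is null.

*(b)* The vector $\phi=e_{a_1}-e_{a_2}$ lies in $\mathcal H$ and satisfies $B\phi=(\lambda+2)\phi$. The linear piece $R_{\{1,2\}}$ of $\Phi_0$ is obtained by dropping the constraint $a\ge0$. For this $\phi$, that gives $\psi=(1+2/(\beta+\lambda))\phi$. Hence $DT_{\{1,2\}}(0)$ has an eigenvalue greater than one.

Split the space into the unstable and center-stable subspaces of this derivative, with adapted norms. Near zero, if the unstable component of a difference of two points dominates, it continues to dominate and grows geometrically. So the points whose $T_{\{1,2\}}$-orbits remain in a small closed ball meet each translate of the unstable subspace at most once. They form a closed set, which is null by Fubini's theorem.

*(c)* Use the coordinates $(v,n,\tilde\phi)$ defined by $\theta=nv$ and $\phi=v^2(\phi_1(n,1)+\tilde\phi)$. Near $(0,n^*,0)$, for $v\ne0$, Lemma 4.2 shows that $T=T_{\{1\}}$. It also shows that the analytic functions $\omega^+-\omega$ and $\phi^+$ are divisible by $v^3$ and $v^2$, respectively.

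Fix the sign of $v$ and put $\ell=\log|v|$. By (4.7), the map takes the form
$$
n^+=n+v^2f_1,\qquad \ell^+=\ell+v^2f_2,\qquad \tilde\phi^+=R\tilde\phi+vf_3,
$$
with $f_1,f_2,f_3$ analytic in $(v,n,\tilde\phi)$. At $(0,n^*,0)$, Lemma 4.4 and (4.9) give $f_1=0$, $\partial_nf_1>0$ and $f_2<0$.

Consider the convex cone $\{|d\ell|\le C\,dn,\ |d\tilde\phi|\le c\,dn\}$ of tangent vectors. For a vector in this cone with $dn=1$,
$$
\begin{aligned}
dn^+&=1+v^2\big(\partial_nf_1+\partial_{\tilde\phi}f_1\,d\tilde\phi+o(1)\big),\\
d\ell^+&=d\ell+v^2\big(2f_2\,d\ell+\partial_nf_2+\partial_{\tilde\phi}f_2\,d\tilde\phi+o(1)\big),\\
d\tilde\phi^+&=R\,d\tilde\phi+o(1).
\end{aligned}
$$
Here the coefficients are evaluated at $(0,n^*,0)$, and the errors vanish as we approach that point. Choose $c$ small and then $C$ large. On a sufficiently small convex region
$$
\mathcal D=\{\ell\le\ell_0,\ |n-n^*|\le\varepsilon,\ |\tilde\phi|\le\varepsilon\},
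$$
we obtain $dn^+\ge1$, $|d\ell^+|\le C$ and $|d\tilde\phi^+|\le c$.

Integrating along segments shows that the cone is preserved for differences of points of $\mathcal D$, and that their separation in $n$ cannot decrease. Two orbits in $\mathcal D$ that initially differ only in $n$ therefore cannot both satisfy $n^k\to n^*$. The Borel set of starting points of orbits that stay in $\mathcal D$ with $n^k\to n^*$ is thus null, by Fubini's theorem. Take the union over both signs of $v$ and both groups. ∎

Lemmas 4.1 and 4.6 prove part 2 of Theorem 3.1 for $w^*$. The iteration is odd, so the statement also holds for $-w^*$.

### 4.5 Confinement for Large Penalty Parameters

We now let $\beta$ vary. Constants may depend on $K$ and $Z$, but not on $\beta$. Put $L=\|B\|$, and for $x\in V$ define
$$
F_L(x)=\min\{F(w)+L\|w-x\|^2:\ w\in V,\ \|w\|\le1\}.
$$
The minimizer $\hat x$ is unique and continuous in $x$. It equals $x$ exactly when $x$ is stationary.

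**Lemma 4.7.** *Suppose $\|x^0\|\le2$, $\|z^0\|<Z$ and $\beta>\max\{3L,Z\}$. Then the iterates are bounded uniformly in $\beta$, and $\|x^1-w^*\|\le\|x^0-w^*\|+O(\tau)$. For $k\ge1$,*
$$
\|x^{k+1}-x^k\|=O(\tau),\qquad F_L(x^{k+1})\le F_L(x^k)-\tau L^2\|x^k-\hat x^k\|^2+O(\tau^2).
$$

*Proof.* By (2.2), $y^{k+1}$ is the projection of $x^k+\tau(z^k-\zeta^k)$ onto the unit ball, where $\zeta^k\in\partial\rho(y^{k+1})$ and $\|\zeta^k\|<5$. The multiplier update then makes $(I-P)z^{k+1}$ a convex combination of $(I-P)z^k$ and $(I-P)\zeta^k$. Also $\|x^{k+1}\|\le\frac32(1+\tau\|Pz^k\|)$, so $\|x^k\|\le3$ by induction. This proves boundedness.

It follows that $x^{k+1}-y^{k+1}=O(\tau)$, which gives the estimate for $x^1$. For $k\ge1$, it also gives $y^{k+1}-x^k=O(\tau)$ and $x^{k+1}-x^k=O(\tau)$. By (4.1), $x^{k+1}=Py^{k+1}+O(\tau^2)$.

Drop the index $k$. Projections are nonexpansive and $x-\hat x\in V$, so
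$$
\|x^+-\hat x\|^2\le\|x-\hat x\|^2+2\tau(Bx-\zeta)^T(x-\hat x)+O(\tau^2).
$$
By convexity of $\rho$,
$$
(Bx-\zeta)^T(x-\hat x)\le F(\hat x)-F(x)+\tfrac L2\|x-\hat x\|^2+O(\tau)\le-\tfrac L2\|x-\hat x\|^2+O(\tau).
$$
The last step compares $\hat x$ with a feasible point within $O(\tau)$ of $x$. Using $\hat x$ as a competitor in $F_L(x^+)$ finishes the proof. ∎

*Proof of Theorem 3.1, part 3.* By part 1 and continuity of $\hat x$, there is a closed ball $\mathcal B\subset V$ about $w^*$, of radius less than one, on which $w^*$ is the only stationary point and the unique minimizer of $F_L$. Let $F^*+3c$ be the minimum of $F_L$ on its boundary, so that $c>0$. Let $U$ be a smaller open ball about $w^*$ on which $F_L<F^*+c$.

Fix $c'\in(0,c]$. On $\{x\in\mathcal B:F_L(x)\ge F^*+c'\}$, the quantity $\|x-\hat x\|$ is bounded away from zero. For large $\beta$ and $k\ge1$, Lemma 4.7 shows that $F_L$ decreases there by a fixed multiple of $\tau$ per step. Elsewhere in $\mathcal B$, it increases by at most $O(\tau^2)$.

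Thus $F_L(x^k)\le F^*+2c$ while the iterates remain in $\mathcal B$. Their steps have length $O(\tau)$, so they cannot cross its boundary. Moreover,
$$
\limsup_kF_L(x^k)\le F^*+c'+O(\tau^2).
$$
Since $c'$ is arbitrary, this proves the final assertion of part 3.

Take $\beta_0>3\|A\|$ large enough for this confinement, and let $\beta\ge\beta_0$. Suppose $x^k-y^k\to0$. Then $z^{k+1}-z^k\to0$. Since $Pz^k=Bx^k$ and $B\succeq I$, we also have $x^{k+1}-x^k\to0$. Passing to limits in
$$
z^k+\beta(x^k-y^{k+1})\in\partial(\rho+\delta)(y^{k+1})
$$
shows that every cluster point of $x^k$ is stationary. These cluster points lie in $\mathcal B$, so $y^k\to w^*$. By part 2, this occurs only for a null set of initial points. ∎

## 5 Conclusions

For the group lasso, the multiplier condition of Ames and Hong cannot be exchanged for a larger penalty parameter. This remains true with one linear constraint, exact solutions of strongly convex subproblems, and random initialization near a global minimizer. On our instance, increasing $\beta$ makes the limiting error arbitrarily small, but for almost every such initialization it does not make the error zero.

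Several questions remain. The minimizer is degenerate, and we do not claim that the failure survives perturbation of the data. We give no quantitative lower bound on the residual, so a stopping test with positive tolerance may still be met. Finally, an almost-everywhere statement does not decide the behavior of a prescribed start, such as the unpenalized discriminant vector with zero multiplier used in [1].
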